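# Welfare Maximization under Merit-Based Envy-Freeness: A Complete Complexity Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain, Jha and Solanki proposed assigning teaching assistants (TAs) to courses so that no TA has merit-based envy and every instructor receives a good team. We determine the complexity of maximizing the weighted total value of the teams over merit-based envy-free matchings. The classification covers every class of set valuations that is closed under renaming and deleting applicants. Valuations may forbid teams, so it includes arbitrary constraints on each course's team.

If TAs have strict preferences, the problem is polynomial when the class lies within one of six explicit types, and NP-complete otherwise. If TAs may be indifferent, the same holds with five types. We prove both results with and without ties in grades.

In particular, under strict preferences the problem of Jain et al. is polynomial for all capacities, utilities and grades. It becomes NP-complete once each course has one optional seat. For strict preferences we also show that exactly two maximal classes of constraints guarantee a TA-optimal solution whenever some solution exists.

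## 1 Introduction

A department that assigns TAs to courses works with two rankings. Grades decide which TA has the stronger claim to a course. The instructor's valuation decides whether the resulting team is good, and it need not agree with the grades.

Jain, Jha and Solanki [1] modelled this by the problem MEFE-Matching. It asks for a matching without merit-based envy in which every course receives a prescribed number of TAs whose average utility reaches a threshold. They proved it NP-complete and solved several special cases. The general question behind their results is which requirements of instructors can be efficiently reconciled with merit. We answer it for arbitrary valuations of a course's own team.

**Mathematical Formulation.** There are $n$ courses $X$ and $m$ TAs $T$. TA $t$ has a utility $u_t(x)\ge 0$ and a grade $g_t(x)$ for each course $x$. Being unassigned has utility $0$. The *applicants* of $x$ are $N(x)=\{t:u_t(x)>0\}$. A matching $\mu$ assigns each TA to at most one course to which she applies, and $\mu^{-1}(x)$ is the *team* of $x$. As in [1], $t$ *envies* a TA $t'$ assigned to $x$ if

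$$u_t(x)>u_t(\mu(t))\quad\text{and}\quad g_t(x)\ge g_{t'}(x).$$

A *valuation* on a finite set $U$ is a function $v\colon 2^U\to\mathbb Q\cup\{-\infty\}$ with at least one finite value. Teams of finite value are *feasible*, and they form the family $\operatorname{dom}v$. Each course has a valuation $v_x$ on $N(x)$ and a rational weight $\lambda_x\ge0$. A *solution* is an envy-free matching in which all teams are feasible. Its *welfare* is $\sum_x\lambda_xv_x(\mu^{-1}(x))$.

A *language* $\Gamma$ is a class of valuations closed under renaming elements and under restriction to subsets that contain a feasible team. The problem $\mathrm{MEFW}(\Gamma)$ asks whether an instance with valuations from $\Gamma$ has a solution of at least a given welfare.

We consider four settings. Preferences are *strict* if no TA values two of her courses equally, and *weak* if this is permitted. Grades are *distinct* if no two applicants of a course have the same grade in it, and *tied* if this is permitted.

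**Significance of the Formulation.** Call $v$ *flat* if it is constant on $\operatorname{dom}v$. For flat languages the weights are irrelevant, and the question is whether a solution exists. This covers quotas, budgets and diversity rules. It also covers egalitarian requirements such as that of [1], since we can declare a team feasible exactly when it meets the threshold.

**Our Contribution.** The classification uses the following notions.

- A *prefix* of a set $A$ of applicants consists of all members of $A$ whose grade reaches some threshold. It may be empty.
- Put $v^\uparrow(A)=\max_{S\subseteq A}v(S)$. We call $v$ *greedy* if, for every $A\subseteq U$ and every grading permitted in the setting, some prefix of $A$ has value $v^\uparrow(A)$.
- A feasible team is *essential* if each of its proper subsets has smaller value.
- A family is *rooted* if it has a least member $Z$, its *core*, and contains every set between $Z$ and one of its members.
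- A family on $U$ is *tight* if it has only one member, or each member omits at most one element of $U$, or it equals $\{U,\,U\setminus\{a,b\}\}$.

When $\operatorname{dom}v$ is rooted, the *cost* of $S\supseteq Z$ is $f(S)=v(Z)-v(S)$. We call such a valuation *covering* in the following cases:

- (C1) $f(S)=\infty$ for all $S\ne Z$.
- (C2) $f$ is identically $0$.
- (C3) $|U\setminus Z|\le2$, and all $S\neq Z$ have the same finite cost $\beta\ge 0$.
- (C4) Only in the setting of distinct grades: $f(S)=0$ for all $S\ne U$, and $0<f(U)\le\infty$.

| Type | Condition on $v$ | Weak preferences allowed | Theorem |
|---|---|---|---|
| fixed-size | all feasible teams have the same size | no | 7 |
| upper | flat, with rooted domain | no | 8 |
| lower | greedy, and $v^\uparrow$ is flat | no | 8 |
| interval | flat, with domain $\{S:Z\subseteq S\subseteq W\}$ | yes | 8 |
| graphic | lower, and $\operatorname{dom}v^\uparrow$ is the set of vertex covers of a graph (loops allowed) | yes | 8 |
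| tight | the domain is tight | yes | 9 |
| packing | greedy, and the essential teams form a tight family | yes | 9 |
| covering | one of (C1)–(C4) | yes | 10 |

*Table 1: The tractable types. A language has a type if all its members have that type.*

Our two main theorems hold in either grade setting.

**Theorem 1.** *With strict preferences, $\mathrm{MEFW}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is fixed-size, upper, lower, tight, packing or covering. Otherwise it is NP-complete.*

**Theorem 2.** *With weak preferences, $\mathrm{MEFW}(\Gamma)$ is solvable in polynomial time if $\Gamma$ is interval, graphic, tight, packing or covering. Otherwise it is NP-complete.*

They have three consequences for the model of [1].

**Corollary 1.** *With strict preferences, MEFE-Matching is polynomial for arbitrary capacities, utilities and grades.*

The open questions of [1] concern their algorithms for strict preferences. They ask whether distinct grades are needed, and what happens when the capacities or the numbers of utility values are unbounded. Corollary 1 removes all these restrictions.

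**Corollary 2.** *Suppose each course may take one or two TAs, subject to the average-utility threshold. Then deciding whether a solution exists is NP-complete. This holds even with strict preferences, distinct grades, at most three applicants per course, and course utilities in $\{1,2\}$ for applicants.*

**Corollary 3.** *With weak preferences, a fixed-size language is polynomial if each of its valuations has a single feasible team or at most one more applicant than seats. Otherwise it is NP-complete.*

So when TAs may be indifferent, the degree-minus-capacity condition of [1, Theorem 4] is essentially the only restriction on individual course valuations that helps.

**Existence of Optimal Solutions.** Section 5 determines, for strict preferences, the languages in which every solvable instance has a solution that is best for all TAs at once.

**Related Work.** Merit-based envy is the justified envy of school choice, with equal grades treated as in the score limits of Biró and Kiselgof [2]. Its description by cutoffs and its lattice structure are well known [3, 4, 5].

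Kamada and Kojima [5] compute a student-optimal envy-free matching under hereditary constraints. They show that these are the only constraints that guarantee one when the other schools have ordinary capacities. Yokoi [6] decides existence under lower and upper quotas. For more general constraints she uses a different notion, in which envy counts only if the swap is feasible. Our algorithms for the upper and lower types adapt the ideas of these two papers.

The closest optimization result is by Csáji and Sun [7]. They optimize arbitrary institutional objectives over stable matchings with strict preferences and strict priorities; see also Sheng and Yokoi [8]. Their result implies Theorem 7 and Corollary 1 for distinct grades. Our proof also allows tied grades. It uses their idea of linearizing the objective, together with the minimum-cut method of [9].

Particular weighted problems with flexible capacities are known to be NP-hard [10, 11]. General graph matching has been used for courses with two seats [12]. The form of our theorems follows Schaefer [13]. His theorem does not apply directly, since a TA, unlike a variable, cannot be copied (compare [14]). We know of no earlier classification of welfare maximization over envy-free matchings.

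## 2 Preliminaries

We write $S+t$ and $S-t$ for adding and removing an element. A course *hires* the members of its team.

Valuations are given by tables, so all our problems lie in NP. Each hardness proof uses finitely many fixed valuations. The algorithms do not need the tables. They need a value oracle and the data in the definition of the type: the size, core, interval, graph, list of teams, or covering case. They then run in time polynomial in $n$, $m$ and the length of the numbers.

An *admission vector* $O$ specifies a prefix $O_x$ of $N(x)$ for every course, whose members $x$ *admits*. A matching *respects* $O$ if every admitted TA is assigned to one of her favourite admitting courses and all other TAs are unassigned.

**Lemma 1.** *A matching is envy-free if and only if it respects some admission vector.*

*Proof.* Suppose the matching respects $O$. A TA whose grade at $x$ is at least that of a member of its team is admitted by $x$, so she does not prefer $x$. Conversely, an envy-free matching respects the vector of least prefixes containing its teams. ∎

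With strict preferences exactly one matching respects $O$. Denote its teams by $D_x(O)$. It assigns $|\bigcup_xO_x|$ TAs, and

$$O\subseteq O'\ \text{ and }\ O_x=O'_x\quad\Longrightarrow\quad D_x(O')\subseteq D_x(O).\tag{1}$$

A *skeleton* is a matching in which all teams are essential and no *assigned* TA envies anyone.

**Lemma 2.** *Suppose all valuations are greedy. Given a matching $\nu$ in which no assigned TA envies anyone, we can compute in polynomial time an envy-free matching $\mu$ with $v_x(\mu^{-1}(x))\ge v_x^\uparrow(\nu^{-1}(x))$ for all $x$. Consequently, a solution exists if and only if a skeleton does, and their maximum welfares agree.*

*Proof.* Let $O_x$ be the least prefix containing $\nu^{-1}(x)$. Every assigned TA is already at a favourite admitting course. Send every other admitted TA to such a course.

Suppose some team $A$ has $v_x(A)<v_x^\uparrow(A)$. Choose a prefix $A'$ of $A$ of value $v_x^\uparrow(A)$, and shrink $O_x$ to the least prefix containing $A'$. Send each TA of $A\setminus A'$ to a favourite course that still admits her, if there is one. The matching still respects $O$, and no team's $v^\uparrow$-value falls. Since $O$ shrinks, this stops after at most $nm$ steps.

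In particular, every skeleton gives a solution of at least the same welfare. Conversely, replacing each team of a solution by a minimal subset of maximum value gives a skeleton. ∎

We reduce from SAT, Vertex Cover and 3-Dimensional Matching (3DM) [15]. We also use the following NP-complete problem [16].

*(3,3)-COM-SMTI.* There are equally many men and women. Each lists at most three acceptable partners, and ties occur only in the women's lists. Is there a perfect matching in which no man and woman strictly prefer each other to their partners?

## 3 Hardness Results

Call $v$ *decreasing* if its domain is rooted and $v(S+t)\le v(S)$ for every feasible $S$. In the statements below, different conditions may be witnessed by different members of $\Gamma$. Proofs of statements marked ♣ are in the appendix.

**Theorem 3 (♣).** *Suppose all members of $\Gamma$ are greedy, one is not lower, and one is not packing. Then $\mathrm{MEFW}(\Gamma)$ is NP-hard with strict preferences.*

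**Theorem 4 (♣).** *Suppose $\Gamma$ has a member that is not greedy, one that is not tight, and one that is not decreasing. Then $\mathrm{MEFW}(\Gamma)$ is NP-hard with weak preferences. If some member is also not fixed-size, it is NP-hard with strict preferences.*

**Theorem 5 (♣).** *Suppose all members of $\Gamma$ are decreasing, one is not greedy, one is not flat, and one is not covering. Then $\mathrm{MEFW}(\Gamma)$ is NP-hard with strict preferences.*

**Theorem 6 (♣).** *With weak preferences, $\mathrm{MEFW}(\Gamma)$ is NP-hard in each of the following cases.*

*(a) All members are lower and one is not graphic.*

*(b) All members are upper, one is not greedy, one is not interval, and one is not covering.*

These four results cover all the hard cases.

*Proof of hardness in Theorems 1 and 2.* Let $\Gamma$ have none of the types listed in the relevant theorem.

First suppose all members are greedy. If $\Gamma$ is not lower, Theorem 3 applies. Otherwise we are in the setting of Theorem 2, and Theorem 6(a) applies.

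Now suppose some member is not greedy. If some member is not decreasing, Theorem 4 applies. If all are decreasing and one is not flat, Theorem 5 applies. Otherwise $\Gamma$ is upper. We are then in the setting of Theorem 2, and Theorem 6(b) applies. ∎

## 4 Polynomial Time Tractable Cases

This section proves the positive parts of Theorems 1 and 2. Each algorithm finds a solution of maximum welfare or reports that no solution exists. To *extend* $O_x$ is to replace it by the next larger prefix, and to *shorten* it is to replace it by the next smaller one. If the required prefix does not exist, the procedure fails.

**Theorem 7.** *With strict preferences, fixed-size languages are solvable in polynomial time.*

*Proof.* Let $q_x$ be the size of the feasible teams of $x$. Let $\mathcal L$ be the set of vectors $O$ with $|D_x(O)|=q_x$ for all $x$. Every solution comes from a member of $\mathcal L$.

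We claim that $\mathcal L$ is closed under union and intersection, and that within $\mathcal L$ the team $D_x(O)$ depends only on $O_x$. Let $O,O'\in\mathcal L$. The prefixes of $N(x)$ are nested, so (1) gives

$$|D_x(O\cap O')|\ \ge\ q_x\ \ge\ |D_x(O\cup O')|\qquad\text{for all }x.$$

The union assigns at least as many TAs as the intersection, so equality holds throughout. If $O_x=O'_x$, then $D_x(O\cap O')$ contains both $D_x(O)$ and $D_x(O')$. All three sets have size $q_x$, so they coincide. This proves the claim.

Next we compute the least member of $\mathcal L$ that contains a given vector $O$. While some course has $|D_x(O)|<q_x$, extend $O_x$. If $O\subseteq O^*\in\mathcal L$, then (1) shows that $O_x\neq O^*_x$ at such a step, so the inclusion persists. At termination every team has at least $q_x$ members. If $O^*$ exists, at most $\sum_xq_x$ TAs are assigned, so $O\in\mathcal L$. If the procedure fails or ends outside $\mathcal L$, there is no such $O^*$.

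View vectors as sets of pairs $(x,t)$. Compute the least member $O^\bot$ of $\mathcal L$, stopping if $\mathcal L$ is empty. For each pair $e$, compute the least member $O^e$ containing $e$, and discard $e$ if there is none. By the claim, the members of $\mathcal L$ are exactly the sets of remaining pairs that contain $O^\bot$ and contain $O^e$ whenever they contain $e$.

Let $P_0\subsetneq\dots\subsetneq P_r$ be the prefixes of $x$ that occur in $\mathcal L$. For $j\ge1$, let $t_j$ be a lowest-graded member of $P_j$. Then $P_0=O_x^\bot$ and $P_j=O^{(x,t_j)}_x$. Hence we already know these prefixes and their teams $S_0,\dots,S_r$.

Put $w_j=\lambda_xv_x(S_j)$, using a sufficiently negative number if $S_j$ is infeasible. Give the pair $(x,t_j)$ weight $w_j-w_{j-1}$, and give all other pairs weight $0$. The weight of a member of $\mathcal L$ then equals its penalized welfare, up to a constant. A maximum-weight set closed under given implications can be found by one minimum cut [17]. ∎

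For rooted domains we use the following preprocessing. A TA in the core $Z_x$ is *pinned* to $x$. Let $O^0_x$ be the largest prefix of $N(x)$ that contains no TA pinned to a course she likes strictly less than $x$. Every vector respected by a solution is contained in $O^0$. We reject the instance if a TA is pinned twice or if some $Z_x\not\subseteq O_x^0$.

**Theorem 8.** *Upper and lower languages are solvable in polynomial time with strict preferences. Interval and graphic languages are solvable in polynomial time with weak preferences.*

*Proof.* Let $O^*$ be any vector respected by a solution, if one exists. In the first two cases all solutions have equal welfare.

*Upper.* Start with $O=O^0$, and shorten $O_x$ whenever $D_x(O)$ is infeasible. If $O^*\subseteq O\subseteq O^0$ and $O_x=O_x^*$, then $Z_x\subseteq D_x(O)\subseteq D_x(O^*)$, so $D_x(O)$ is feasible. Hence $O^*\subseteq O$ persists. If a solution exists, we obtain one that every TA weakly prefers to all solutions.

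*Interval.* Start with $O=O^0$. Suppose an admitted TA $t$ has no favourite admitting course $y$ with $t\in W_y$. Choose one of her favourite admitting courses $x$, and shorten $O_x$ just enough to exclude her. We have $t\notin O^*_x$, since otherwise her course in the solution would be such a $y$. So $O^*\subseteq O$ persists.

At the end, reject if some $Z_x\not\subseteq O_x$. Otherwise send each pinned TA to her course, which is a favourite because $O\subseteq O^0$. Send every other admitted TA $t$ to a favourite admitting course $y$ with $t\in W_y$.

*Lower.* Start with empty prefixes, and extend $O_x$ whenever $D_x(O)$ contains no feasible team. Greediness lets us test this on prefixes. By (1), $O\subseteq O^*$ persists. At the end, apply Lemma 2. Since $v_x^\uparrow$ is flat, every course obtains its maximum value.

*Graphic.* Use one Boolean variable for each statement "$x$ hires $t$". The following requirements are conjunctions of clauses with at most two literals:

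- each team is a vertex cover of its graph;
- no TA is hired twice;
- no hired TA envies another.

Every solution satisfies them. Solve this 2-SAT instance and apply Lemma 2. ∎

The last two algorithms find an optimal-weight matching that covers prescribed vertices of a general graph. This takes polynomial time [18].

**Theorem 9.** *With weak preferences, tight languages and packing languages are solvable in polynomial time.*

*Proof.* Let $\mathcal F_x$ be the family of feasible teams in the tight case, and the family of essential teams in the packing case. In the packing case we optimize over skeletons and then use Lemma 2.

Let $R_x$ be the set of applicants $t$ such that some member of $\mathcal F_x$ omits $t$ and contains a TA of no higher grade. Each applicant is omitted by at most one member of a tight family. Hence, when all teams come from these families, $t$ envies somebody at $x$ exactly if $t\in R_x$ and she prefers $x$ to her assignment.

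Put $r_t=\max\{u_t(x):t\in R_x\}$, with $r_t=0$ if the set is empty. Then $t$ has no envy exactly if her utility is at least $r_t$.

Build a graph with a vertex for each TA. For each course $x$, with $U=N(x)$, do the following.

- For each $t\in\bigcup\mathcal F_x$, add a required vertex $(x,t)$. Join it to $t$ with weight $0$ if $u_t(x)\ge r_t$.
- If $\mathcal F_x=\{U,U\setminus\{a,b\}\}$ with $a\ne b$, join $(x,a)$ to $(x,b)$. This edge represents the team $U\setminus\{a,b\}$.
- Otherwise, if $|\mathcal F_x|\ge2$, add a vertex $x$, which is required if $U\notin\mathcal F_x$. For each $U-t\in\mathcal F_x$, join $x$ to $(x,t)$ by an edge representing $U-t$.

An edge representing $S$ has weight $\lambda_x(v_x(S)-v_x(U))$, where $v_x(U)$ is read as $0$ if $U\notin\mathcal F_x$. In the tight case, also require every TA with $r_t>0$. The matchings that cover all required vertices correspond to solutions, or to skeletons in the packing case. Weight equals welfare up to a constant. ∎

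**Theorem 10.** *With weak preferences, covering languages are solvable in polynomial time.*

*Proof.* We minimize total weighted cost. Define a prefix $R_x\subseteq O_x^0$ as follows:

- in cases (C1) and (C3), it is the least prefix containing $Z_x$;
- in case (C2), it is $O_x^0$;
- in case (C4), it is $O^0_x-\ell_x$, where $\ell_x$ is the lowest-graded member of $N(x)$.

Call a matching *relaxed* if every team is feasible and contained in $O^0_x$, and no TA of $R_x$ prefers $x$ to her assignment. Note that a TA of $O_x^0$ who prefers $x$ is not pinned. Removing her from her course therefore never increases its cost.

*Some optimal solution is relaxed.* Take an optimal solution of maximum total TA utility. Envy-freeness gives the condition on $R_x$ in cases (C1) and (C3). In the other two cases, suppose some TAs of $R_x$ prefer $x$, and move them all to $x$. The cost of $x$ is then $0$. Indeed, in case (C4), $\ell_x$ is not in the team, since the moved TAs would have envied her. No envy arises, because $R_x$ is a prefix and none of its members now prefers $x$. This contradicts the choice of solution.

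*Every relaxed matching yields a solution of no greater cost.* If $t$ envies $t'$ at $x$, then $t\in O^0_x\setminus R_x$. This is impossible in case (C2). It is impossible in case (C1), where $t'\in Z_x$, and in case (C4), where $\ell_x$ has the strictly lowest grade. In case (C3) it implies $t'\notin Z_x$, so $x$ already pays $\beta$. Move $t$ to $x$. The matching stays relaxed and its cost does not rise. Each move improves a TA, so there are at most $nm$ moves.

It remains to find a cheapest relaxed matching. Define $r_t$ from the sets $R_x$ as in Theorem 9. Pinned TAs already meet these bounds. An unpinned TA $t$ is allowed at $x$ if $t\in O^0_x$ and $u_t(x)\ge r_t$, and she is required if $r_t>0$. Join each TA to all seats of her allowed courses. With $d=|N(x)\setminus Z_x|$, the seats are as follows:

- (C1) has no seats.
- (C2) has $d$ seats of cost $0$.
- (C3) has $d$ seats of cost $\lambda_x\beta$. If two unpinned TAs are allowed, also join them by an edge of cost $\lambda_x\beta$, meaning that $x$ hires both.
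- (C4) has $d-1$ seats of cost $0$. It has one more seat of cost $\lambda_xf(N(x))$ if $N(x)$ is feasible.

Every graph matching that covers the required TAs gives a relaxed matching of no greater cost. Every relaxed matching arises in this way at equal cost. ∎

*Proof of the corollaries.* The valuations of MEFE-Matching are fixed-size and easy to evaluate, so Corollary 1 follows from Theorem 7.

For Corollary 2, give applicants $a,b,c$ the utilities $2,2,1$ and use threshold $2$. The feasible teams are $\{a\}$, $\{b\}$ and $\{a,b\}$. This family is not fixed-size, rooted or tight. Grading $c$ highest shows that its flat valuation is not greedy. Apply Theorem 1 to the language it generates.

For Corollary 3, it suffices to show that a fixed-size valuation of any type in Theorem 2 is tight. A rooted fixed-size family has one member. All feasible teams of a fixed-size valuation are essential, which settles the packing type. If a valuation with team size $q$ is graphic, greediness makes every $q$-set feasible. For $q\ge1$ its graph has an edge or loop $e$, and $U\setminus e$ is not a vertex cover. Hence $q\ge|U|-1$. For $q=0$ there is one feasible team. ∎

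## 5 Existence Results

A solution is *TA-optimal* if every TA weakly prefers it to every other solution. Without the assumption of [5] that the other courses have ordinary capacities, a second maximal domain appears. There is no third.

**Theorem 11 (♣).** *Let preferences be strict, in either grade setting. Every solvable instance over $\Gamma$ has a TA-optimal solution if and only if all members of $\Gamma$ have rooted domains or all members are fixed-size.*

## 6 Conclusion

We classified weighted welfare maximization under merit-based envy-freeness for every language, in all four settings of ties. For flat languages this also classifies the existence problem.

For other languages our reductions use the course weights, and the unweighted problem has further tractable cases. For example, with strict preferences and rooted domains, the TA-optimal solution maximizes the number of hired TAs. We leave the unweighted classification open, as well as the approximability of the hard cases.

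# Appendix

## A Proofs for the Hardness Section

We describe preferences by lists, best course first. Unless stated otherwise, lists are strict, grades are distinct and weights are $0$. A TA is *private* if she lists only one course. An applicant is *free* at $x$ if no earlier course on her list hires her. With strict lists, a matching is envy-free exactly if every team is a prefix of its course's free applicants.

### A.1 Gadgets from a family that is not tight

**Lemma 3.** *A nonempty family $\mathcal F$ on $U$ that is not tight satisfies one of the following.*

*(A) There are $S,S'\in\mathcal F$, $b\in S'\setminus S$ and $c\in U\setminus(S\cup S')$.*

*(B) The complements of its members are pairwise disjoint, and two of them, $P$ and $Q$, satisfy $|P|\ge2$ and $|P|+|Q|\ge3$.*

*Proof.* If (A) fails, the complements are pairwise disjoint. Since $\mathcal F$ is not tight, there are at least two complements, and one of them, $P$, has size at least two. If $|P|=2$, some other complement is nonempty, since otherwise $\mathcal F=\{U,U\setminus P\}$. ∎

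In case (A), a *guard* is a course with applicants $(S\cup S')+c$. Here $b$ has the lowest grade and $c$ the second lowest. If the guard hires $b$, then $c$ has envy unless she is hired there or earlier. If it hires neither of them, neither has envy there.

In case (B) we build a *triple gadget* for TAs $p_1,p_2,p_3$. In each of its courses, the roles in $P$ have the lowest grades.

- If $|P|\ge3$, it is one course $y$, in which the three TAs play roles in $P$.
- If $|P|=2$, it has two courses $y,z$ and a new TA $s$ who lists $y$ and then $z$. At $y$, the roles in $P$ are played by $p_1,s$. At $z$, they are played by $p_2,p_3$, and $s$ plays a role in $Q$.

A member of $\mathcal F$ that meets $P$ contains $P$. A member that omits an element of $Q$ equals $U\setminus Q$, so it also contains $P$. Therefore, **if $y$ hires $p_1$, the gadget hires $p_2$ and $p_3$**.

The gadget is *on* if its courses hire $U\setminus Q$, and *off* if they hire $U\setminus P$. In neither state do $p_1,p_2,p_3$ or $s$ have envy within it.

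In both gadgets, the remaining roles are played by new TAs called *extras*.

### A.2 Proof of Theorem 3

By Lemma 2 we may optimize over skeletons, in which the envy of unassigned TAs is ignored. Extras are private unless stated otherwise.

*Rewards.* Some $v^\uparrow$ is not flat, so there are $A,t$ with $-\infty<v^\uparrow(A)<v^\uparrow(A+t)$. Take a course on $A+t$, with $A$ private and $t$ graded lowest. With a suitable weight, its best contribution is larger by any prescribed amount $\rho>0$ when it hires $t$. We call it a *reward course* of value $\rho$. TA $t$ never has envy there.

*Pricing.* Let a course have essential teams $S,S'$ with $b\in S'\setminus S$, where $S\setminus S'$ consists of extras. Give the course weight $1$. Give each TA of $S\setminus S'$ her own reward course of large value $K$ as first choice. Up to a constant, the best joint contribution for an essential team $Y\subseteq S\cup S'$ is then

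$$v(Y)-K|Y\setminus S'|.$$

Since $S'$ is essential, it is the unique maximizer for large $K$. Let $S''$ be a best such team without $b$; one exists because $b\notin S$. Scale these weights so that $S'$ beats $S''$ by exactly $1$.

Now apply Lemma 3 to a family of essential teams that is not tight.

*Case (B).* Take a 3DM instance with $k$ elements in each of its three sets. Create a TA for each element and a triple gadget for each triple. Each element lists its gadgets in any order. Price each course $y$ using $S=U\setminus P$, $S'=U\setminus Q$ and $b=p_1$. Then $S''=S$.

Up to a constant, welfare is at most the number of gadgets that hire their $p_1$. Those gadgets correspond to disjoint triples. Conversely, turning on any set of disjoint triples and turning off the others attains this bound. So a gain of $k$ is possible exactly if there is a perfect matching.

*Case (A).* Take a graph $(V,E)$. For each vertex $i$ and incident edge $e$, create a priced guard in which $c_i$ plays $c$ and $b_e$ plays $b$. TA $b_e$ lists her two guards. TA $c_i$ lists a reward course of value $R$, then her guards, then a reward course of value $R+1$. Choose $R>0$ so that no team raises a guard's joint contribution by more than $R$ above that of $S''$.

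In a skeleton, let $C$ be the set of vertices whose TA is not hired by her last course. Let $h$ be the number of unhired edge TAs. Up to a constant, welfare is at most

$$(R+1)|V|+|E|-|C|-h.$$

If the guard of $(i,e)$ hires $b_e$, then $i\in C$, since otherwise $c_i$ is assigned and has envy. Hence there is a vertex cover of size at most $|C|+h$.

Conversely, let $C$ be a vertex cover. Send its TAs to their first courses and the other vertex TAs to their last courses. For each edge, let one guard at an endpoint in $C$ hire $S'$. Let all other guards hire $S''$. This skeleton attains the bound with $h=0$. Thus the maximum welfare determines the minimum size of a vertex cover. ∎

### A.3 Compulsory TAs, minors and switches

**Lemma 4.** *If $\Gamma$ has a member that is not greedy, then the variant in which specified TAs are compulsory (they must be hired) reduces to $\mathrm{MEFW}(\Gamma)$.*

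*Proof.* Fix a set $A$ and a grading that witness the failure of greediness. For $C\subseteq A$, let $h(C)$ be the best value of a prefix of $C$. Some $S\subseteq A$ has $h(S)\ge v(S)>h(A)$. Adding elements to $S$ one at a time gives $C,t$ with $h(C)>h(C+t)$.

For each compulsory TA, append a new course on $C+t$ to the end of her list. She plays $t$, and the TAs of $C$ are private. If she is hired earlier, the best value of this course is $h(C)$. Otherwise its value is at most $h(C+t)$.

Give the new courses weight $K$, and raise the target by $Kh(C)$ for each of them. Choose $K$ so that one such loss exceeds the difference between an upper bound on the original welfare and the original target. The new target is then attainable exactly if the original one is attainable with all compulsory TAs hired. ∎

For $D\subseteq W\subseteq U$, the function $S\mapsto v(D\cup S)$ on $W\setminus D$ is a *minor* of $v$, provided it has a finite value. When Lemma 4 applies, we may use minors as courses. To do so, restrict to $W$ and let the TAs of $D$ be private, compulsory and graded highest.

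A *switch* for a TA $t$ is a subinstance with one solution that hires $t$ and one that does not. Her list then continues outside the switch, where we can choose whether she is free.

**Lemma 5.** *A valuation with feasible teams of different sizes gives a switch with strict preferences. A valuation with two feasible teams gives a switch with weak preferences. Neither construction uses compulsory TAs.*

*Proof.* Write the two teams as $D\cup A$ and $D\cup B$, where $D,A,B$ are disjoint and $|A|\le|B|$. Take two courses $x_1,x_2$ on $D\cup A\cup B$. In each, grade $D$ above $A$ and $A$ above $B$, and let $D$ be private.

Suppose $|A|<|B|$. Let a set $T_i$ of TAs play $B$ at $x_i$, their first choice. Let $|A|$ of them also play $A$ at $x_{3-i}$, their second choice. In one solution both courses hire $D\cup B$. In another both hire $D\cup A$. Choose $t\in T_1$ with no second role.

Suppose $|A|=|B|$. Let the same TAs play $A$ at both courses and be indifferent between them. Use separate TAs for the two copies of $B$. Either course can hire $D\cup A$ while the other hires $D\cup B$. Choose $t$ from the copy of $B$ at $x_1$. ∎

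**Lemma 6.** *A domain that is not rooted has one of the following.*

*(R1) Feasible teams $A,B$ and elements $a\in A\setminus B$, $b\in B\setminus A$ such that every feasible subset of $A\cup B$ contains $a$ or $b$.*

*(R2) Feasible teams $D\subset C$ and distinct $a,b\in C\setminus D$ such that $D$ is the only feasible team between $D$ and $C-a$.*

*Proof.* If there are two minimal feasible teams, choose distinct minimal $A,B$ with $|A\cup B|$ least. Take any $a\in A\setminus B$ and $b\in B\setminus A$. A minimal feasible subset of $A\cup B$ avoiding both would differ from $A$ and have a smaller union with $A$. This gives (R1).

Otherwise there is a least feasible team $Z$. Since the domain is not rooted, there are a feasible $C$ and $a\in C\setminus Z$ with $C-a$ infeasible. Let $D$ be a maximal feasible subset of $C-a$, and take $b\in(C-a)\setminus D$. This gives (R2). ∎

### A.4 Proof of Theorem 4

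Compulsory TAs, minors and switches are available. Give each extra her own switch at the top of her list. In the solutions constructed below, extras outside the intended team are hired by their switches. Apply Lemma 3 to a domain that is not tight.

In case (B), take the 3DM construction of Section A.2 without pricing, and make the TAs of the first set compulsory. The gadgets that hire them form a perfect matching. Conversely, a perfect matching gives a solution through the on and off states.

In case (A) we have guards. A valuation that is not decreasing leads to one of two cases.

*Case 1: some feasible $S$ has $v(S+t)>v(S)$.* A weighted minor with one applicant gains $1$ by hiring her. Given a graph, use one guard for each incidence, as in Section A.2 but without pricing. Make the edge TAs compulsory. Each vertex TA lists a switch, then her guards, then a copy of this minor.

In every solution, the vertices not hired by their last course form a vertex cover. Conversely, given a cover $C$, hire its TAs at their switches and the other vertex TAs at their last courses. For each edge, one guard at an endpoint in $C$ hires its team $S'$. All other guards hire their team $S$. The gain is $|V|-|C|$, so Vertex Cover reduces to our problem.

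*Case 2: some domain is not rooted.* We first build a *variable gadget* for two TAs. It must hire at least one of them. If exactly one is free, it can hire her without envy.

- Under (R1), use one course on $A\cup B$. The two TAs play $a$ and $b$, and all other applicants are extras. The intended teams are $A$ and $B$.
- Under (R2), use two copies of the minor on $C\setminus D$. Each of the two TAs plays $a$ in one copy. A single compulsory TA plays $b$ in both, and all other applicants are extras. The copy that hires $b$ must hire its $a$. In the intended states one copy hires everybody and the other hires nobody.

Given a SAT formula, create a TA for each literal and a compulsory TA for each clause. For each occurrence of a literal in a clause, create a guard in which the literal plays $c$ and the clause plays $b$. A clause lists its guards. A literal lists a switch, then its guards, then the gadget of its variable.

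Given a solution, choose for each variable a literal hired by the variable gadget, and make that literal false. None of its guards hires a clause. Every clause is hired, so every clause contains a true literal.

Conversely, take a satisfying assignment. Hire true literals at their switches and false literals at the variable gadgets. For each clause, let one guard of a true literal hire $S'$. Let all other guards hire $S$. This is a solution. ∎

### A.5 Proof of Theorem 5

For a minor in which the empty team is feasible, we normalize costs so that $f(\emptyset)=0$.

**Lemma 7.** *A decreasing valuation that is not covering has a minor, with the empty team feasible, of one of the following kinds.*

*(M1) Two elements $b,c$, with $f(b)<\infty$, $f(c)>0$ and $f(bc)>f(b)$.*

*(M2) Three elements, with $f(S)=\varphi(|S|)$ and $0=\varphi(1)<\varphi(2)$.*

*(M3) Three elements, with $f(S)=\varphi(|S|)$ and $0<\varphi(1)=\varphi(2)<\infty$.*

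*(M4) Only in the setting of tied grades: two elements, with $f(b)=f(c)=0<f(bc)$.*

*Proof.* The cost is nondecreasing on supersets of $Z$. Suppose there is no minor (M1). Then $f(S+b)=f(S+c)$ for all $S\supseteq Z$ and $b,c\notin S$, because $f(S+b)<f(S+c)$ would give such a minor. Hence $f(S)=\varphi(|S\setminus Z|)$ for some function $\varphi$.

Put $d=|U\setminus Z|$. Since (C2) fails, there is a least $i$ with $\varphi(i)>0$.

- Suppose $i=1$. The failure of (C1) and (C3) gives $\varphi(1)<\infty$ and $d\ge2$. The absence of (M1) gives $\varphi(2)=\varphi(1)$. The failure of (C3) now gives $d\ge3$, and we obtain (M3).
- Suppose $1<i<d$. Fix $Z$ and $i-2$ further elements in the team, and keep three others. This gives (M2).
- Suppose $1<i=d$. With distinct grades this is (C4), which is excluded. With tied grades, fixing all but two elements outside $Z$ gives (M4). ∎

A decreasing valuation that is not flat has feasible teams $S,S+t$ with $v(S+t)<v(S)$. Its weighted minor on $t$ is an *exit*: a course that may hire one TA at any prescribed price.

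Take a minor from Lemma 7. If it is (M3) with $\varphi(3)=\varphi(1)$, reduce from 3DM. Make every element a compulsory TA and every triple a course of weight $1$. Each nonempty course costs $\varphi(1)$. The $3k$ elements can be hired at cost $k\varphi(1)$ exactly if there is a perfect matching. In that case each course hires all its applicants or none, so there is no envy.

In all other cases we build a *toll gadget* for two TAs $c,b$. It has constants $\alpha,\beta$ and the following properties.

**(P1)** In every solution its cost is at least $\alpha$, plus $\beta$ if it hires $b$, plus $1$ if $c$ is free there and it hires $b$ or $c$.

**(P2)** Without causing envy, it can always hire neither TA at cost $\alpha$. If $b$ is free and $c$ is not, it can hire $b$ at cost $\alpha+\beta$.

Below, $f$ and $\varphi$ include the course weight.

*(M1).* Grade $c$ above $b$, and scale so that $f(c)\ge1$ and $f(bc)\ge f(b)+1$. If $c$ is free, every nonempty team contains her. Take $\alpha=0$ and $\beta=f(b)$.

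*(M2).* Grade a new TA $a$ above $c$, and $c$ above $b$. Scale so that $\varphi(2)\ge2$. TA $a$ lists an exit of price $1$ and then the course. Take $\alpha=0$ and $\beta=1$.

Hiring $b$ or $c$ costs at least $1$, since $a$ must take the exit or join the team. Hiring both costs at least $2$. If $c$ is free, hiring $b$ entails hiring $c$. This gives (P1). For (P2), either hire only $a$, or send $a$ to the exit and hire $b$.

*(M3), with $\varphi(3)>\varphi(1)$.* Scale so that $\varphi(1)\ge2$ and $\varphi(3)\ge\varphi(1)+1$. Put $\alpha=\varphi(1)-1$ and $\beta=1$. Grade $c$ above $b$, and $b$ above a new compulsory TA $a$. She lists the course and then an exit of price $\alpha$.

The cost is always at least $\alpha$. Hiring $b$ or $c$ costs at least $\alpha+1$. Hiring both costs at least $\min\{\varphi(3),\varphi(2)+\alpha\}\ge\alpha+2$. Again, if $c$ is free, hiring $b$ entails hiring $c$. This gives (P1). For (P2), either leave the course empty and send $a$ to the exit, or hire $\{b,a\}$.

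*(M4).* Scale so that hiring both applicants costs at least $1$, and take $\alpha=\beta=0$. Use two copies and a new TA $a$ who lists them in order. The first has applicants $c,a$ with equal grades. The second has applicants $a,b$ with equal grades.

Suppose $c$ is free. The first copy then hires both its applicants or neither. If it hires neither, the second can hire $b$ only together with $a$. This gives (P1). For (P2), either leave both copies empty, or hire $a$ in the first and $b$ in the second.

Now take a graph $(V,E)$, and create a toll gadget for each incidence $(i,e)$, with TAs $c_i$ and $b_e$. TA $b_e$ is compulsory and lists her two gadgets. TA $c_i$ lists an exit of price $1$ and then her gadgets. By (P2), sending a vertex cover $C$ to the exits gives a solution of cost

$$(2\alpha+\beta)|E|+|C|.$$

Conversely, take any solution. Let $C$ contain $i$ if $c_i$ takes her exit, or if she is free at a gadget that hires her or its edge TA. By (P1), the cost is at least the displayed amount. If the gadget $(i,e)$ hires $b_e$, then $c_i$ is free there or was hired earlier. In both cases $i\in C$. Hence $C$ is a vertex cover, which completes the reduction. ∎

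### A.6 Proof of Theorem 6

We turn an instance of (3,3)-COM-SMTI into a market as in [1]. Men become courses whose grades follow their lists, and women become TAs. A perfect matching is envy-free exactly if no man and woman strictly prefer each other to their partners. We may assume that no list is empty.

**(a)** Take a valuation that is not graphic. Call $H\subseteq U$ a *transversal* if it meets every feasible team. A set contains a feasible team exactly if it meets every minimal transversal. So some minimal transversal $H$ has at least three elements. The set $U\setminus H$ contains no feasible team, but $(U\setminus H)+h$ contains one for each $h\in H$.

Represent each man by this valuation. The roles in $U\setminus H$ are private and graded highest. His women play roles in $H$, and the unused roles are deleted. In a skeleton each course must hire a woman, and any one of its women suffices. There are as many women as courses, so a skeleton exists exactly if the instance has the required perfect matching. Lemma 2 completes the reduction.

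**(b)** Compulsory TAs and minors are available. All costs are $0$ or $\infty$, so Lemma 7 gives (M1), (M2) or (M4).

In case (M2), the minor hires at most one of three applicants. Use it or a restriction of it for every man, and make all women compulsory. This is again (3,3)-COM-SMTI.

In cases (M1) and (M4), take the toll gadget of Section A.5, which uses no exits. Here $\alpha=\beta=0$, and every solution has cost $0$. By (P1), the gadget hires neither $b$ nor $c$ when $c$ is free.

An upper valuation that is not interval has a minimal infeasible superset of its core with at least two elements outside the core. Fixing all its elements except two of these gives a minor that hires at most one of two applicants.

Given a SAT formula, take two copies of this minor for each variable. A new TA is indifferent between the copies and has the higher grade in both. The other applicants are the two literals, one in each copy. The copies cannot both hire their literals, since the new TA would have envy. Either literal can be hired while the new TA takes the other copy.

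Each literal lists its copy first. It then lists one toll gadget for each clause containing it, playing $c$. Each clause is a compulsory TA who plays $b$ in its toll gadgets.

In a solution, choose for each variable a literal not hired by its copy, and make it false. By induction along its list, this literal is free at all its toll gadgets, so none of them hires a clause. Hence every clause contains a true literal. Conversely, given a satisfying assignment, hire the true literals at their copies. By (P2), each clause can then be hired at the gadget of a true literal. ∎

## B Proof for the Existence Section

*Proof of Theorem 11.* If all domains are rooted, the algorithm for upper languages in Theorem 8 returns a TA-optimal solution. It uses only the domains.

If all valuations are fixed-size, consider the members of $\mathcal L$ whose teams are all feasible. By the claim in Theorem 7, they are closed under union. The union of all of them gives a TA-optimal solution.

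Now suppose that neither condition holds. Lemma 5 gives switches with strict preferences, and Lemma 6 applies to some domain.

Under (R1), take a course on $A\cup B$ in which every applicant first lists her own switch. In one solution the team is $B$ and $a$ is hired by her switch. In another the team is $A$ and $b$ is hired by her switch. A TA-optimal solution would hire both at their switches, leaving the course no feasible team.

Under (R2), take a course on $C$ with $D$ graded highest. Let $a$ first list a switch, and let all other applicants be private. In one solution $a$ is hired by her switch and the team is $D$. In another the team is $C$. A TA-optimal solution would hire $a$ at her switch and give the course the team $C-a$, which is infeasible. ∎
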